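# The Limit Laws of Significance Tests for Deep Tanh Networks with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the distribution theory of the global least squares fit of a sufficiently wide tanh network of any fixed depth, with ℓ¹-bounded weights and free biases. The number d of predictors is fixed, they have a positive Hölder density on a cube, and the errors are i.i.d. with four moments. For a target strictly inside the network class, the squared estimation error is asymptotic to an explicit multiple of (log n)^d/n. Under the null, the squared-derivative significance statistic is asymptotically normal after centering when d ≥ 2. The likelihood ratio statistic obeys a Wilks theorem. If the bound on the output weights grows slightly faster than (log n)^d, refitting the network to pure noise gives both tests asymptotically exact size. For Gaussian errors and d ≥ 2, the likelihood ratio test then attains the exact minimax power over network targets, and the derivative test attains the minimax rate.

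## 1 Introduction

What is the null distribution of a significance statistic computed from a fitted deep network? Without it, a network that forecasts returns can rank its predictors but cannot attach p-values to them.

Horel and Giesecke (2020) proposed the mean squared partial derivative of a single-layer network as a test statistic. Fallahgoul, Franstianto and Lin (2024), henceforth FFL, carried this proposal to fixed-depth tanh multi-layer perceptrons (MLPs) with ℓ¹-bounded weights. Both papers take critical values from the maximizer of a centered Gaussian process. We show that for these MLPs the limit law is a different one. We derive it, and we turn it into valid and optimal tests.

### 1.1 Primary contributions

There are three contributions, all in the setting of Section 2.

First, we describe the estimator itself. Its error is Gaussian white noise on an explicit space of transformed polynomials, apart from a nonlinear term confined to a vanishing fraction of the dimensions. Depth and the hidden weight bound determine that space through a single number, the radius of analyticity of the network class. No rescaling of the error has a nonzero limit in L². For the networks considered here, this rules out the limit asserted in Theorem 3.2.1 of FFL, even when the target is zero.

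Second, we find the null laws of the FFL statistic and of the likelihood ratio statistic. Their scales and leading-order centerings are explicit, and they do not depend on the target or the design density.

Third, we give critical values that are valid when the output weight bound grows slowly. We also prove matching lower bounds for Gaussian errors. The procedure uses no sample splitting or debiasing, and it trains every layer.

### 1.2 Literature review

#### 1.2.1 Contribution to inference with neural networks

Chen and White (1999) prove asymptotic normality for smooth functionals of shallow networks. Farrell, Liang and Misra (2021) use rates for deep networks within orthogonal scores. These first-order arguments do not cover a significance null, at which the influence function vanishes. Lundborg et al. (2024) avoid the degeneracy by sample splitting. Other recent work uses random hidden weights (Ballarin et al., 2026) or lazy training (Singh et al., 2026).

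Han, Sen and Shen (2022) prove normal approximations for likelihood ratios under convex constraints in the Gaussian sequence model. Our Wilks theorem is a relative of theirs. The derivative statistic needs more, because it depends on the direction of the estimation error.

#### 1.2.2 Contribution to nonparametric testing

Normal limits for quadratic statistics of linear smoothers are classical (Hong and White, 1995; Fan, Zhang and Zhang, 2001). So are exact constants for analytic classes (Golubev, Levit and Tsybakov, 1996) and the Gaussian priors in our lower bounds (Ingster and Suslina, 2003). We obtain such results for a fully trained deep network.

We borrow four further ideas:

- the convexity of wide network classes (Bach, 2017);
- the Fourier synthesis of networks (Barron, 1993);
- the conformal map between a strip and an ellipse (Hale and Trefethen, 2008);
- the limit operator behind the L² Markov inequality (Schmidt, 1944; Böttcher and Dörfler, 2010).

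Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 The setting

### 2.1 Regression framework

We observe n independent copies of (X,Y), where
$$Y=f_\star(X)+\varepsilon .$$
The law P of X has a strictly positive, Hölder continuous density on $[-1,1]^d$. The error is independent of X, with mean zero, variance $\sigma^2>0$ and a finite fourth moment. The dimension d, the law P and the error law are fixed. The target $f_\star$ is $C^1$ and may depend on n.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $\|\cdot\|_n$ for the empirical norm.

### 2.2 The hypotheses

Fix a predictor j. Its importance can be measured by
$$\zeta_j=\|\partial_jf_\star\|^2\qquad\text{or}\qquad \delta_j=E\operatorname{Var}(f_\star(X)\mid X_{-j}).$$
The null hypothesis $H_0$ is $\zeta_j=0$, or equivalently $\delta_j=0$.

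### 2.3 Deep neural networks

Fix a depth $L\ge1$ and a bound $M>0$. Let $\mathcal H_0=\{x_1,\dots,x_d\}$ and
$$\mathcal H_{l}=\Big\{\tanh\Big(w_0+\sum_{m\ge1} w_mh_m\Big):h_m\in\mathcal H_{l-1},\ \sum_{m\ge1}|w_m|\le M\Big\},$$
$$\mathcal F(B)=\Big\{w_0+\sum_{m\ge1} w_mh_m:h_m\in\mathcal H_L,\ \sum_{m\ge1}|w_m|\le B\Big\}.$$
All sums are finite, and the biases $w_0$ are unrestricted. The class $\mathcal F(B)$ is convex and symmetric. Let $\mathcal F^j(B)$ be the subclass that does not use the input $x_j$.

Put $\mathrm{RSS}(f)=\sum_i(Y_i-f(X_i))^2$. Given bounds $B_n$, the estimator $\hat f_n\in\mathcal F(B_n)$ is any network with
$$\mathrm{RSS}(\hat f_n)\le\inf_{\mathcal F(B_n)}\mathrm{RSS}+o_P(1).\tag{1}$$
The restricted estimator $\hat f_n^j\in\mathcal F^j(B_n)$ is defined in the same way. The two test statistics are
$$T_n=\|\partial_j\hat f_n\|_n^2,\qquad \Lambda_n=\mathrm{RSS}(\hat f^j_n)-\mathrm{RSS}(\hat f_n).$$
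The first is the statistic of FFL. For Gaussian errors of known variance, $\Lambda_n/\sigma^2$ is twice the log likelihood ratio.

The constants in our results come from the recursion
$$t_L=\pi/2,\qquad t_{l}=\arctan(t_{l+1}/M),\qquad r=t_1/M .$$
Let $E_\rho$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. There are a number $\rho>1$ and an odd conformal map $\psi$ from the strip $|\operatorname{Im}z|<r$ onto $E_\rho$ that maps $[-1,1]$ increasingly onto itself.

Explicitly, let $\kappa=\tanh^2(\pi/(4r))$, and let $\mathsf K,\mathsf K'$ be the complete elliptic integrals of the first kind with moduli $\kappa$ and $\sqrt{1-\kappa^2}$. Schwarz's formula (see Hale and Trefethen, 2008) gives
$$\tanh\frac{\pi z}{4r}=\sqrt\kappa\,\operatorname{sn}\Big(\frac{2\mathsf K}{\pi}\arcsin\psi(z);\kappa\Big),\qquad \log\rho=\frac{\pi \mathsf K'}{4\mathsf K}.$$

Let $\mathcal P_\ell$ be the space of polynomials of total degree at most $\ell$ in $\psi(x_1),\dots,\psi(x_d)$. Define $\beta=\psi'(1)^2$ and
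$$k=k_n=\frac{\log(B_n\sqrt n)}{\log\rho},\qquad D_n=\frac{k^d}{d!},\qquad s_n^2=\frac{1680\,\beta^2k^{d+7}}{(d+7)!}.$$

**Remark 2.3.1.** Least squares over networks of width at least $(Ck)^{dL}$ satisfies (1), for a suitable constant C and bounded targets (Appendix A). For constant $B_n$, this includes the polynomially growing widths of FFL. They also impose a sup-norm bound. By Theorem 3.1.1, that bound is asymptotically inactive if it exceeds $\|f_\star\|_\infty$ by a fixed amount.

## 3 Inference for tanh MLPs

### 3.1 The exact estimation error

**Assumption 3.1.** We have $\inf_nB_n>0$ and $k_n^{6d}/n\to0$. There are networks $f_n\in\mathcal F(\theta_nB_n)$ with $\limsup\theta_n<1$ and $\sqrt n\|f_\star-f_n\|_{C^1}\to0$.

**Assumption 3.2.** In addition, $\theta_nk_n^d\to0$.

Three cases are of interest.

1. If $f_\star\in\mathcal F(b)$ and $B_n$ is a constant larger than b, Assumption 3.1 holds.
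2. If $f_\star\in\mathcal F(b)$, $B_n/(\log n)^d\to\infty$ and $\log B_n=o(\log n)$, both assumptions hold. One such choice is $B_n=(\log n)^{d+1}$.
3. Let $f_\star$ be any fixed $C^s$ function, for an integer $s\ge3d+2$. Both assumptions hold if $\log B_n=n^c$ with $1/(2s-2)<c<1/(6d)$ (Appendix A).

**Theorem 3.1.1. (Exact Rate of Estimation)** *Under Assumption 3.1,*
$$\frac{n\|\hat f_n-f_\star\|^2}{\sigma^2D_n}\xrightarrow{P}1,\qquad\|\hat f_n-f_\star\|_\infty\xrightarrow{P}0 .$$
*No deterministic rescaling of $\hat f_n-f_\star$ converges in distribution in $L^2(P)$ to a limit other than zero.*

Thus the network has $D_n$ effective degrees of freedom, however many parameters it contains.

### 3.2 Test statistics

**Theorem 3.2.1. (Gaussian Approximation of $\hat f_n$)** *Under Assumption 3.1, the following holds for a sufficiently large constant A. Let $V=\mathcal P_{k-A\log k}$, and let W be its orthogonal complement in $\mathcal P_{k+A\log k}$. On an enlarged probability space, there are independent standard Gaussian vectors $Z_V\in V$ and $Z_W\in W$ with*
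$$\Big\|\frac{\sqrt n}{\sigma}(\hat f_n-f_\star)-Z_V-U_n(Z_W)\Big\|\xrightarrow{P}0 .$$
*Here $U_n:W\to W$ is deterministic and 1-Lipschitz, and $U_n(0)=0$. If Assumption 3.2 also holds, $U_n$ can be chosen odd and independent of $f_\star$.*

Note that $\dim V\sim D_n$, whereas $\dim W=O(k^{d-1}\log k)$.

**Theorem 3.2.2. (Limiting Distribution of $T_n$)** *Suppose that $H_0$ and Assumption 3.1 hold. If $d\ge2$, there are deterministic $c_n$ with*
$$\frac{nT_n/\sigma^2-c_n}{s_n}\xrightarrow{d}N(0,1),\qquad c_n\sim\frac{6\beta k^{d+3}}{(d+3)!}.$$
*If $d=1$, then for independent standard Brownian motions $\mathbb B_1,\mathbb B_2$,*
$$\frac{nT_n}{\sigma^2\beta k^4}\xrightarrow{d}\frac14\int_0^1\big(\mathbb B_1(t)^2+\mathbb B_2(t)^2\big)\,dt .$$

For $d\ge2$ we have $s_n=o(c_n)$. Rescaling $T_n$ without centering it therefore cannot produce a nondegenerate limit.

**Theorem 3.2.3. (Wilks Theorem)** *Under $H_0$ and Assumption 3.1, there are deterministic $c_n'\sim D_n$ with*
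$$\frac{\Lambda_n/\sigma^2-c_n'}{\sqrt{2D_n}}\xrightarrow{d}N(0,1).$$

### 3.3 Computing the critical values

The leading terms of $c_n$ and $c_n'$ need not be accurate enough for testing. The following procedure avoids computing them.

**Step 1.** Fit $\hat f_n$ and set $\hat\sigma^2=\mathrm{RSS}(\hat f_n)/n$.

**Step 2.** Keep the predictors and replace the responses by independent $N(0,\hat\sigma^2)$ variables. Fit the same classes as in (1), and compute the statistics $T_n^*$ and $\Lambda_n^*$.

**Step 3.** The derivative test rejects if $T_n$ exceeds the $(1-\alpha)$-quantile of $T_n^*$ given the data. The likelihood ratio test compares $\Lambda_n$ with $\Lambda_n^*$ in the same way.

**Theorem 3.3.1. (Validity)** *Under $H_0$ and Assumptions 3.1 and 3.2, the rejection probability of each test tends to $\alpha\in(0,1)$.*

Since $f_\star$ may depend on n, in case 2 this convergence is uniform over the null members of $\mathcal F(b)$.

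### 3.4 Power and optimality

Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.4.1. (Minimax Optimality)** *Let $d\ge2$ and $b>0$. Suppose that $B_n/(\log n)^d\to\infty$ and $\log B_n=o(\log n)$. All targets below belong to $\mathcal F(b)$.*

*(a) If $n\zeta_j/(\sigma^2s_n)\to\tau\in[0,\infty]$, the power of the derivative test tends to $\Phi(\tau-z_\alpha)$.*

*(b) If $n\delta_j\ge\tau\sigma^2\sqrt{2D_n}$ for a fixed $\tau>0$, the power of the likelihood ratio test is at least $\Phi(\tau-z_\alpha)-o(1)$.*

*(c) Let the errors be Gaussian, and take any test with asymptotic level $\alpha$ at $f_\star=0$. Its worst-case power over the alternatives in (b) is at most $\Phi(\tau-z_\alpha)+o(1)$. Over the alternatives $n\zeta_j\ge\tau\sigma^2s_n$, it is at most $\Phi(C\tau-z_\alpha)+o(1)$, where C does not depend on $\tau$.*

*(d) Let the errors be Gaussian. For every estimator $\tilde f_n$ and every $\gamma>0$,*
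$$\sup_{f_\star\in\mathcal F(b)}\Pr\big\{n\|\tilde f_n-f_\star\|^2\ge(1-\gamma)\sigma^2D_n\big\}\to1 .$$

By (d) and Theorem 3.1.1, the least squares network is also asymptotically minimax for estimation in this sense, constant included.

## 4 Conclusion

A wide least squares tanh network with bounded weights has a distribution theory close to that of linear regression. It has explicit degrees of freedom and approximately Gaussian errors, and it supports a valid analogue of the F-test.

The results concern global minimizers, fixed dimension and i.i.d. homoscedastic data. They make no finite-sample claim for applications with hundreds of predictors. The limit laws hold for a constant output bound, but the calibration is proved only under Assumption 3.2. Growing dimension and dependent panels remain open.

## A Approximation results

Throughout, c and C denote positive constants that do not depend on n or on polynomial degrees. Expansion in Legendre polynomials gives
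$$\|v\|_\infty\le C\ell^d\|v\|\qquad(v\in\mathcal P_\ell,\ \ell\ge1).\tag{A.1}$$

**Lemma A.1.** *Let $\ell\ge1$.*

*(a) Each $f\in\mathcal F(1)$ is within $C\ell^{d+2}\rho^{-\ell}$ of $\mathcal P_\ell$ in $C^1$. If f does not use $x_j$, neither does the approximant.*

*(b) Let $v\in\mathcal P_\ell$, $\|v\|_\infty\le1$ and $R\ge\ell+1$. Then v is within $C\rho^\ell e^{-cR}$ of $\mathcal F(CR^{3d+1}\rho^\ell)$ in $C^1$.*

*Proof of (a).* For real u and $|t|<\pi/2$,
$$|\operatorname{Im}\tanh(u+it)|=\frac{|\sin2t|}{\cosh2u+\cos2t}\le|\tan t|,\qquad|\tanh(u+it)|\le\max(1,|\tan t|).\tag{A.2}$$
The first inequality is strict if $ut\ne0$.

Suppose that $\|\operatorname{Im}z\|_\infty\le y<r$. The imaginary parts of the pre-activations in successive layers are then bounded by $My$, $M\tan(My)$, and so on. At $y=r$ these bounds equal $t_1,\dots,t_L$. Hence every neuron is holomorphic on the tube $\|\operatorname{Im}z\|_\infty<r$, and is bounded by $C/(r-y)$ on the tube of radius y.

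The derivative $\psi'$ is bounded on the strip. Indeed, $\psi$ is $\tanh(\pi z/(4r))$ followed by a conformal map of the disc onto a domain with analytic boundary. So for $\rho_m=\rho^{m/(m+1)}$, the set $\psi^{-1}(E_{\rho_m})$ lies in $|\operatorname{Im}z|\le r-c/m$.

In the variables $\psi(x_i)$, every neuron is therefore bounded by $Cm$ on $E_{\rho_m}^d$. By Cauchy's estimate, its Chebyshev coefficients of total degree $m\ge1$ are at most $Cm\rho^{-m}$. There are $O(m^{d-1})$ of them, and each basis function has $C^1$ norm $O(m^2)$. Summing over $m>\ell$ proves (a).

*Proof of (b).* Let $\varphi_0(u)=u$, $\varphi_l=\tanh(M\varphi_{l-1})$ and $\varphi=\varphi_L$. Then $\varphi(w\cdot x-t)\in\mathcal H_L$ whenever $|w|_1\le1$ and t is real.

The function $g=M\varphi_{L-1}$ is holomorphic on a strip slightly wider than $|\operatorname{Im}u|\le r$. By (A.2), $|\operatorname{Im}g|\le\pi/2$ on $|\operatorname{Im}u|\le r$, with equality only at $\pm ir$. Moreover, $g(\pm ir)=\pm i\pi/2$ and $g'(ir)>0$.

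As $|\operatorname{Re}u|\to\infty$, $\varphi_1$ tends exponentially fast to $\pm1$. In that region $\varphi$ has no poles, and $\varphi'$ and $\varphi''$ decay exponentially. Thus for some $r'>r$, the only singularities of $\varphi$ in $|\operatorname{Im}u|\le r'$ are simple poles at $\pm ir$. Shifting the contour gives
$$F(\lambda):=\int\varphi'(u)e^{i\lambda u}du=\frac{2\pi}{g'(ir)}\lambda e^{-r\lambda}+O(e^{-r'\lambda}).$$
Since $\varphi'$ is even, F is real. Hence $F(\lambda)\ge c\lambda e^{-r\lambda}$ for all $\lambda$ beyond some $\lambda_0\ge1$.

For $\omega\in\mathbb R^d$, put $\lambda=\max(\lambda_0,|\omega|_1)$ and $w=\omega/\lambda$. For every phase $\vartheta$,
$$F(\lambda)\cos(\omega\cdot x+\vartheta)=\int\varphi'(w\cdot x-t)\cos(\lambda t+\vartheta)\,dt .$$
Truncate the integral to $|t|\le R$ and integrate by parts. This gives a mixture of neurons with total weight at most $2+2\lambda R$. Approximating the mixture by finite sums, we obtain
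$$\operatorname{dist}_{C^1}\big(\cos(\omega\cdot x+\vartheta),\ \mathcal F(CRe^{r|\omega|_1})\big)\le Ce^{r|\omega|_1-cR}.\tag{A.3}$$

The Chebyshev expansion of v shows that $|v|\le C\ell^d\rho^\ell$ on the tube. Define
$$G(z)=v(z)\prod_{i=1}^d\pi^{-1/2}\int_{-R}^Re^{-(z_i-t)^2}dt .$$
On the cube, $\|G-v\|_{C^1}\le C\ell^d\rho^\ell e^{-R}$. Shifting the contour in each coordinate bounds the Fourier transform:
$$|\hat G(\omega)|\le CR^{d}\ell^d\rho^\ell e^{-r|\omega|_1}.$$
By Fourier inversion, G is a mixture of cosines with weight $(2\pi)^{-d}|\hat G(\omega)|\,d\omega$. Discard the frequencies $|\omega|_1>R$ and apply (A.3) to the others. The factors $e^{\pm r|\omega|_1}$ cancel. The total weight is at most $CR^{3d+1}\rho^\ell$. After decreasing c, the total error is at most $C\rho^\ell e^{-cR}$. ∎

*Proof of Remark 2.3.1.* The proof of (a) applies to the neurons of every layer. Each is within $\eta=Ck^{d+2}\rho^{-6k}$ of $\mathcal P_{6k}$, a space of dimension $N=O(k^d)$. By Carathéodory's theorem, a combination of neurons with total weight one is within $2\eta$ of such a combination with at most $N+1$ terms.

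Prune the network in this way from the output downward. Its width becomes at most $(N+1)^L$. Since tanh is 1-Lipschitz, its values change by at most $CB_n\eta=O(n^{-2})$. An RSS of order n then changes by $o(1)$. ∎

*Proof of case 3.* Jackson's theorem gives an element of $\mathcal P_{k/2}$ within $Ck^{1-s}=o(n^{-1/2})$ of $f_\star$ in $C^1$. Apply (b) with R a large multiple of k. This gives $f_n$ with $\theta_n\le C\sqrt n\,k^{3d+1}\rho^{-k/2}$. ∎

## B Proof of Theorems 3.2.1 and 3.1.1

### B.1 Projections onto convex sets

For a closed convex set $S\subset L^2(P)$, put
$$\Gamma_z(v)=2\langle z,v\rangle-\|v\|^2,\qquad\Psi_S(z)=\max_{v\in S}\Gamma_z(v)=\|z\|^2-\operatorname{dist}(z,S)^2 .$$
The maximizer is the metric projection $\Pi_Sz$. It is 1-Lipschitz in z, and $\nabla\Psi_S=2\Pi_S$. If $0\in S$, then $\|\Pi_Sz\|\le\|z\|$. Convexity also gives
$$\|v-\Pi_Sz\|^2\le\Psi_S(z)-\Gamma_z(v)\qquad(v\in S).\tag{B.1}$$

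Let K and $K^j$ be the $C^1$ closures of $\sqrt n\,\mathcal F(B_n)/\sigma$ and $\sqrt n\,\mathcal F^j(B_n)/\sigma$. Modulo constants they are compact in $C^1$, so they are closed in $L^2(P)$. Put $a=\sqrt nf_n/\sigma$. Then
$$(1-\theta_n)K\subset K-a\subset(1+\theta_n)K .$$
In particular, $(1-\theta_n)\Pi_Kz\in K-a$ and $(1+\theta_n)^{-1}\Pi_{K-a}z\in K$. Each of these rescalings changes $\Gamma_z$ by at most $C\theta_n\|z\|^2$. With (B.1), this yields
$$|\Psi_{K-a}(z)-\Psi_K(z)|+\|\Pi_{K-a}z-\Pi_Kz\|^2\le C\theta_n\|z\|^2 .\tag{B.2}$$

Under $H_0$ we take $f_n\in\mathcal F^j(\theta_nB_n)$, by setting $x_j=0$ in $f_n$. Then (B.2) also holds for $K^j$.

### B.2 Reduction to a Gaussian problem

Let $\mathcal P=\mathcal P_{6k}$, and let $\mathcal P^j$ be its subspace of functions free of $x_j$. We have $\rho^k=B_n\sqrt n\ge c\sqrt n$. By Lemma A.1(a), for large n the set K lies within $n^{-2}$ of $\mathcal P$ in $C^1$, and $K^j$ lies within $n^{-2}$ of $\mathcal P^j$.

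Let $e(x)$ be the vector of an orthonormal basis of $\mathcal P$, and let $\hat G_n=n^{-1}\sum_ie(X_i)e(X_i)^\top$. By (A.1), $|e(x)|\le Ck^d$. Therefore
$$E\|\hat G_n-I\|_F^2\le E|e(X)|^4/n\le Ck^{3d}/n .$$
The same argument applies to the space $\psi'(x_j)\mathcal P$, which contains $\partial_j\mathcal P$. Put $\Delta_n=k^{3d/2}n^{-1/2}$, so that $\Delta_n=o(k^{-d})$. Uniformly in $v\in\mathcal P$,
$$\|v\|_n^2=(1+O_P(\Delta_n))\|v\|^2,\qquad\|\partial_jv\|_n^2=(1+O_P(\Delta_n))\|\partial_jv\|^2.\tag{B.3}$$

Let $\xi\in\mathcal P$ have coordinates $(\sigma\sqrt n)^{-1}\sum_i(Y_i-f_n(X_i))e(X_i)$. The contribution of $f_\star-f_n$ to $\xi$ has norm $o_P(1)$, by (B.3) and Assumption 3.1. The remainder is a sum of independent centered vectors with total covariance I. Their third moments sum to $O(k^{2d}n^{-1/2})$. Since $k^{3d}n^{-1/2}\to0$, Yurinskii's coupling gives a standard Gaussian $Z\in\mathcal P$ with
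$$\|\xi-Z\|=o_P(1).\tag{B.4}$$

Now approximate $v\in K-a$ by an element of $\mathcal P$ and use (B.3). Uniformly in $v\in K-a$,
$$\sigma^{-2}\big\{\mathrm{RSS}(f_n)-\mathrm{RSS}(f_n+\sigma v/\sqrt n)\big\}=\Gamma_\xi(v)+O_P(\Delta_n)(1+\|v\|^2).\tag{B.5}$$

Let $\hat v=\sqrt n(\hat f_n-f_n)/\sigma$. Comparing $\hat v$ with $v=0$ in (1) gives $\|\hat v\|=O_P(k^{d/2})$. The error in (B.5) is thus $o_P(1)$ both at $\hat v$ and at $\Pi_{K-a}\xi$. By (1), (B.1) and (B.4),
$$\|\hat v-\Pi_{K-a}Z\|=o_P(1),\qquad\frac{\mathrm{RSS}(f_n)-\mathrm{RSS}(\hat f_n)}{\sigma^2}=\Psi_{K-a}(Z)+o_P(k^{d/2}).\tag{B.6}$$
Under $H_0$, the same holds for $\hat f^j_n$ with $K^j-a$. Under Assumption 3.2, (B.2) allows us to replace a by 0 in these conclusions.

### B.3 The constraint acts only on W

Let $S=K-a$, or $S=K$ under Assumption 3.2. For large A and n, the following two facts hold.

(i) Every element of S is within $k^{-8d}$ of $V\oplus W$. This follows from Lemma A.1(a).

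(ii) Every $g\in V$ with $\|g\|\le k^{8d}$ is within $k^{-8d}$ of S. To see this, use (A.1) and Lemma A.1(b), with R a large multiple of k. The required output weight is at most $Ck^{12d+1}\rho^{k-A\log k}$. This is below $(1-\theta_n)\rho^k/\sigma$, so the approximant lies in $(1-\theta_n)K\subset S$.

Let $v\in S$ and $g\in V$ have norms at most $2k^d$. Apply (ii) and convexity to $(1-t)v+t(g/t)$, with $t=2k^{-7d}$. This gives
$$\operatorname{dist}(v+g,S)\le Ck^{-6d}.\tag{B.7}$$

Work on the event $\|Z\|\le k^d$, whose probability tends to one. Let $Z_V=\Pi_VZ$ and $Z_W=\Pi_WZ$, and set
$$U_n(z)=\Pi_W\Pi_Sz,\qquad v^\circ=Z_V+U_n(Z_W).$$
By (i) and (B.7), both $v^\circ$ and $\Pi_W\Pi_SZ$ are within $Ck^{-6d}$ of S. On the relevant balls, $\Gamma_Z$ and $\Gamma_{Z_W}$ have Lipschitz constant $O(k^d)$. Consequently,
$$\begin{aligned}\Psi_S(Z)&\le\|Z_V\|^2+\Gamma_{Z_W}(\Pi_W\Pi_SZ)+o(1)\\&\le\|Z_V\|^2+\Psi_S(Z_W)+o(1)\\&\le\Gamma_Z(v^\circ)+o(1)\le\Psi_S(Z)+o(1).\end{aligned}$$
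The first inequality uses (i). The third holds because projecting onto W cannot decrease $\Gamma_{Z_W}$. The other two use proximity to S.

Applying (B.1) to the point of S nearest $v^\circ$, we conclude that
$$\|\Pi_SZ-v^\circ\|=o_P(1),\qquad\Psi_S(Z)=\|Z_V\|^2+\Psi_S(Z_W)+o_P(1).\tag{B.8}$$
The map $U_n$ is 1-Lipschitz and vanishes at zero. If $S=K$, it is odd and does not involve $f_\star$. Together with (B.6), this proves Theorem 3.2.1. ∎

### B.4 Proof of Theorem 3.1.1

We have $\|Z_V\|^2/D_n\to1$ in probability and $E\|U_n(Z_W)\|^2\le\dim W=o(D_n)$. This proves the first claim. By (A.1), the sup-norm error is $O_P(\Delta_n)$, which proves the second.

Suppose that $\lambda_n\sqrt n(\hat f_n-f_\star)$ converges in distribution. Tightness of its norm forces $\lambda_n=O(D_n^{-1/2})$. Every fixed $g\in\bigcup_\ell\mathcal P_\ell$ eventually lies in V, so $\sqrt n\langle\hat f_n-f_\star,g\rangle=O_P(1)$. The limit is therefore almost surely orthogonal to a countable dense set, and so it is zero. ∎

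## C Proof of Theorem 3.2.2

### C.1 The spectrum of the derivative

Write $q(v)=\|\partial_jv\|$. Let $\mu_1(\ell)\ge\mu_2(\ell)\ge\cdots$ be the eigenvalues of the quadratic form $q^2$ on $\mathcal P_\ell$.

**Lemma C.1.** *As $\ell\to\infty$,*
$$\mu_1(\ell)=O(\ell^4),\qquad\sum_i\mu_i(\ell)\sim\frac{6\beta\ell^{d+3}}{(d+3)!},\qquad\sum_i\mu_i(\ell)^2\sim\frac{840\beta^2\ell^{d+7}}{(d+7)!}.$$
*If $d=1$, both $\mu_{2i-1}(\ell)/\ell^4$ and $\mu_{2i}(\ell)/\ell^4$ tend to $\beta/(\pi^2(2i-1)^2)$. For every d, we have $q(v)^2\le Ck^{4-c}\|v\|^2$ on W.*

*Proof.* Use the coordinates $y_i=\psi(x_i)$. Let p be the design density in these coordinates, and write $v'=\partial v/\partial y_j$.

*Lebesgue measure in one dimension.* Consider the form $\int v'^2$ in the orthonormal Legendre basis. By integration by parts, its entry at $m\le m'$ is
$$\sqrt{(m+\tfrac12)(m'+\tfrac12)}\;m(m+1)$$
when $m'-m$ is even, and zero otherwise. Its trace up to degree $\ell$ is asymptotic to $\ell^4/4$.

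Divide either parity block by $\ell^4$, and view it as a step kernel on a grid of mesh $2/\ell$. It converges in Hilbert–Schmidt norm to $\frac12\sqrt{st}\min(s,t)^2$ on $[0,1]^2$. The substitution $s\mapsto s^2$ makes this kernel unitarily equivalent to $\frac14\min(s,t)$. The latter has eigenvalues $1/(\pi^2(2i-1)^2)$ and squared Hilbert–Schmidt norm $1/96$. The squared eigenvalues of the two blocks therefore sum to $(1+o(1))\ell^8/48$.

*Lebesgue measure in d dimensions.* The form splits into one-dimensional blocks of degree $\ell-|m|$. They are indexed by the Legendre degrees $m\in\mathbb N_0^{d-1}$ of the other variables. For a positive integer h,
$$\sum_m(\ell-|m|)_+^h\sim \frac{h!\,\ell^{h+d-1}}{(h+d-1)!}.$$
Taking $h=4$ and $h=8$ gives the stated asymptotics, with $\beta=1$, for the eigenvalues $\nu_i(\ell)$ of $\int v'^2$ relative to $\int v^2$. We also get $\int v'^2\le C\ell^4\int v^2$.

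*General density.* The chain rule factor satisfies $|\psi'(x_j)^2-\beta|\le C(1-y_j^2)$. Legendre's equation gives $\int(1-y_j^2)v'^2\le\ell(\ell+1)\int v^2$. Hence
$$q(v)^2=\beta\int v'^2p+O(\ell^2)\|v\|^2 .$$
Given $\gamma>0$, choose polynomials $h_1,h_2$ of degree at most $\ell_0$ with $|h_1^2p-1|\le\gamma$ and $|h_2^2/p-1|\le\gamma$. Multiplication by either maps $\mathcal P_\ell$ injectively into $\mathcal P_{\ell+\ell_0}$. In the derivative forms, the terms containing $h_1'$ or $h_2'$ are at most $C_\gamma\ell^2\|v\|^2$. The min–max principle now gives, for $i\le\dim\mathcal P_\ell$,
$$\mu_i(\ell+\ell_0)\ge(1-2\gamma)\beta\nu_i(\ell)-C_\gamma\ell^2,\qquad\beta\nu_i(\ell+\ell_0)\ge(1-2\gamma)\mu_i(\ell)-C_\gamma\ell^2 .$$
The additive errors contribute $O(\ell^{d+2})$ to the trace and $O(\ell^{2+d/2})$ to the Hilbert–Schmidt norm. Both are negligible. Letting $\gamma\to0$ proves the claims about the $\mu_i$.

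*The bound on W.* Since $1/p$ is Hölder, there is a polynomial h of degree at most $\sqrt k$ with $|1/p-h|\le Ck^{-c}$. For $v\in W$, let $v_1$ be its Lebesgue projection onto the degrees at most $k-A\log k-\sqrt k$. Then $hv_1\in V$ is orthogonal to v in $L^2(P)$, so
$$\int v_1^2=\int vv_1(1/p-h)\,p\le Ck^{-c}\|v\|\|v_1\| .$$
It follows that $q(v_1)^2\le Ck^{4-2c}\|v\|^2$.

The Legendre degrees of $v-v_1$ lie in a band of width $O(\sqrt k)$. On that band, each one-dimensional block has trace $O(k^{7/2})$. Thus $q(v-v_1)^2\le Ck^{7/2}\|v\|^2$. ∎

### C.2 The limit

Let Q be the positive semidefinite operator on $\mathcal P$ with $q(v)^2=\langle v,Qv\rangle$. Then $\|Q\|\le Ck^4$. Write $U=U_n(Z_W)$, so that
$$q(v^\circ)^2=q(Z_V)^2+2\langle Z_V,QU\rangle+q(U)^2 .$$
By Lemma C.1,
$$Eq(U)^2\le Ck^{4-c}\dim W=o(k^{d+3}).$$
The cross term has mean zero. Each of the last two terms has variance at most
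$$4E\|QU\|^2\le4\|Q\|\,Eq(U)^2=o(s_n^2).$$
For the cross term this follows from independence. For $q(U)^2$ it follows from the Gaussian Poincaré inequality, since $U_n$ is 1-Lipschitz.

Set $c_n=Eq(v^\circ)^2$, which has the stated asymptotics. With $\mu_i=\mu_i(k-A\log k)$ and independent standard normal variables $g_i$,
$$q(v^\circ)^2-c_n=\sum_i\mu_i(g_i^2-1)+o_P(s_n).$$
The variance of the sum is asymptotic to $s_n^2$. If $d\ge2$, then $\mu_1=o(s_n)$, and Lyapunov's theorem gives a normal limit. If $d=1$, the normalized eigenvalues converge in $\ell^1$, because they converge individually and so do their sums. The Karhunen–Loève expansion of Brownian motion then identifies the limit.

It remains to pass from $q(v^\circ)^2$ to $T_n$. Under $H_0$ we have $nT_n/\sigma^2=\|\partial_j\hat v\|_n^2$. The function $\hat v$ is within $2n^{-2}$ in $C^1$ of an element of $\mathcal P$. That element is within $o_P(1)$ of $v^\circ$ in $L^2(P)$. By (B.3),
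$$\sqrt{nT_n}/\sigma=(1+O_P(\Delta_n))\big(q(v^\circ)+o_P(k^2)\big).\tag{C.1}$$
Since $q(v^\circ)=O_P(k^{(d+3)/2})$, squaring gives $nT_n/\sigma^2=q(v^\circ)^2+o_P(s_n)$. ∎

## D Proof of Theorems 3.2.3 and 3.3.1

*Theorem 3.2.3.* Let S be as in B.3. Correspondingly, let $S^j=K^j-a$, or $S^j=K^j$ under Assumption 3.2. Let $Z^j$ be the projection of Z onto $\mathcal P^j$. Since $S^j$ lies within $2n^{-2}$ of $\mathcal P^j$, equations (B.6) and (B.8) give
$$\Lambda_n/\sigma^2=\|Z_V\|^2+\Psi_S(Z_W)-\Psi_{S^j}(Z^j)+o_P(k^{d/2}).$$

Suppose that G is standard Gaussian in an m-dimensional subspace and that $S'$ is a closed convex set containing zero. Then $0\le\Psi_{S'}(G)\le\|G\|^2$. The Poincaré inequality also gives $\operatorname{Var}\Psi_{S'}(G)\le4m$.

Both $\dim W$ and $\dim\mathcal P^j$ are $o(D_n)$. The two $\Psi$ terms therefore have means and variances $o(D_n)$. Take
$$c_n'=\dim V+E\Psi_S(Z_W)-E\Psi_{S^j}(Z^j)$$
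and apply the central limit theorem to $\|Z_V\|^2$. ∎

*Theorem 3.3.1.* By (B.6) and the fourth moment condition, $\hat\sigma/\sigma=1+O_P(n^{-1/2})$.

For the simulated responses, take $f_n=0$ and keep the normalization by $\sigma$. Given the data, the corresponding score $\xi^*$ is Gaussian. We may write
$$\xi^*=(\hat\sigma/\sigma)\hat G_n^{1/2}Z^*,$$
where $Z^*$ is standard Gaussian and independent of the data. Then $\|\xi^*-Z^*\|=o_P(1)$. Equation (B.5) also holds for these responses, since their mean absolute value is $O_P(1)$.

All the preceding expansions therefore apply to $T_n^*$ and $\Lambda_n^*$, with $Z^*$ and the sets K and $K^j$. Under Assumption 3.2, the original statistics have the same expansions with Z and the same sets. In particular, the centering constants are identical.

Because $Z^*$ is independent of the data, the conditional laws of the standardized simulated statistics converge in probability to the null limits. Those limits have continuous distribution functions that are strictly increasing on their supports. The standardized quantiles therefore converge, and the rejection probabilities tend to $\alpha$. ∎

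## E Proof of Theorem 3.4.1

Take $f_n=f_\star$, so that both assumptions hold. The analysis of the simulated quantiles in Appendix D did not use $H_0$.

### E.1 Part (a)

We may replace a by an element of $\mathcal P$, at a $C^1$ cost of $n^{-2}$. Then $q(a)=\sqrt{n\zeta_j}/\sigma+o(1)$. Equation (C.1) holds with $a+v^\circ$ in place of $v^\circ$, and
$$q(a+v^\circ)^2=q(a)^2+2\langle Qa,v^\circ\rangle+q(v^\circ)^2 .$$
The map $Z\mapsto v^\circ$ is odd and 1-Lipschitz. The cross term thus has mean zero and standard deviation at most $2\|Qa\|\le Ck^2q(a)$. Since $k^4=o(s_n)$ for $d\ge2$,
$$nT_n/\sigma^2=q(a)^2+q(v^\circ)^2+o_P\big(s_n+q(a)^2\big).$$
The limit found in C.2 completes the proof.

### E.2 Part (b)

Put $t=\tau\sqrt{2D_n}$. Write $a=a_0+a_1$ with $a_0\in\mathcal P^j$ and $a_1\perp\mathcal P^j$. Then $\|a_1\|^2\ge n\delta_j/\sigma^2\ge t$.

Let $\bar K$ be the closure of the projection of $K^j$ onto $\mathcal P^j$. Replacing $K^j$ by $\bar K$ changes distances by at most $n^{-2}$. For $u\in\mathcal P^j$, let $h(u)=\operatorname{dist}(Z^j+u,\bar K)$. Then
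$$\operatorname{dist}(Z+a,\bar K)^2-\operatorname{dist}(Z,\bar K)^2=\|a_1\|^2+2\langle Z,a_1\rangle+h(a_0)^2-h(0)^2 .$$
The first two terms sum to at least $t-O_P(\sqrt t)$.

The function $u\mapsto Eh(u)^2$ is convex and even, so it is smallest at zero. By the Poincaré inequality, $h(u)=(Eh(u)^2)^{1/2}+O_P(1)$ for any deterministic sequence u. Hence $h(a_0)\ge h(0)-O_P(1)$. As $h(0)=O_P(k^{(d-1)/2})$, we obtain
$$\operatorname{dist}(Z+a,K^j)^2\ge\operatorname{dist}(Z,K^j)^2+t-o_P(k^{d/2}).$$
The right side is $O_P(k^d)$. By (B.4), we may therefore replace Z by $\xi$ on the left. This gives
$$\Psi_{K^j-a}(\xi)\le\Psi_{K^j}(Z)-t+o_P(k^{d/2}).$$

Next use $\|v\|^2\le4\|\xi\|^2-2\Gamma_\xi(v)$ in (B.5). It shows that
$$\sigma^{-2}\{\mathrm{RSS}(f_n)-\mathrm{RSS}(\hat f_n^j)\}\le(1-O_P(\Delta_n))\Psi_{K^j-a}(\xi)+o_P(1).$$
Combining the last two displays with (B.6) and (B.2) yields
$$\Lambda_n/\sigma^2\ge\Psi_K(Z)-\Psi_{K^j}(Z)+t-o_P(k^{d/2}).$$
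The difference of the two $\Psi$ terms has the null limit of Theorem 3.2.3. This proves (b).

### E.3 Parts (c) and (d)

Fix a small $\gamma>0$. Since $\log B_n=o(\log n)$, we have $\rho^{(1-\gamma)k}\le n^{1/2-\gamma/4}$ for large n. Let $v\in\mathcal P_{(1-\gamma)k}$ with $\|v\|\le k^{2d}$. By Lemma A.1(b), $\sigma v/\sqrt n$ is within $n^{-2}$ of $\mathcal F(b)$ in $C^1$. Such a change in the target moves the law of the data by $o(1)$ in total variation. We may therefore use these functions as targets.

Draw $v\sim N(0,tI)$ in a subspace $V_0\subset\mathcal P_{(1-\gamma)k}$ of dimension $m\to\infty$. For each choice below, $\|v\|\le k^{2d}$ with probability tending to one. By (B.3), the eigenvalues $\lambda_i$ of the empirical Gram matrix of $V_0$ are uniformly $1+o_P(1)$.

Under $f_\star=0$ and given the design, the log likelihood ratio of this mixture is
$$\frac12\sum_{i=1}^m\Big\{\frac{t\lambda_i}{1+t\lambda_i}g_i^2-\log(1+t\lambda_i)\Big\},$$
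where the $g_i$ are independent standard normal variables. If $t\sqrt{m/2}\to\varsigma\in(0,\infty)$, it converges to $N(-\varsigma^2/2,\varsigma^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the average power of an asymptotic level $\alpha$ test is then at most $\Phi(\varsigma-z_\alpha)+o(1)$.

*Separation in $\delta_j$.* Let $V_0$ be spanned by the Legendre products of total degree at most $(1-\gamma)k$ whose degree in $y_j$ exceeds a fixed $\ell_0$. Then $m\sim(1-\gamma)^dD_n$.

Approximate the conditional density of $y_j$ given $y_{-j}$ uniformly by a polynomial of degree $\ell_0$. Every $v\in V_0$ integrates to zero in $y_j$ against this polynomial. For large $\ell_0$, it follows that $\|E(v\mid X_{-j})\|\le\gamma\|v\|$ on $V_0$.

Choose $tm=(1+\gamma)\tau\sqrt{2D_n}$. With prior probability tending to one, the target satisfies the separation in (b) with a fixed relative margin. Here $\varsigma=\tau(1+\gamma)(1-\gamma)^{-d/2}$. Letting $\gamma\to0$ proves the first claim of (c).

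*Separation in $\zeta_j$.* The first three estimates of Lemma C.1 imply that at least $ck^{d-1}$ eigenvalues on $\mathcal P_{k/2}$ exceed $ck^4$. Let $V_0$ be the span of their eigenvectors, and put $t=\varsigma\sqrt{2/m}$. With prior probability tending to one, $q(v)^2\ge c\varsigma s_n$. Taking $\varsigma=C\tau$ proves the second claim.

*Estimation.* Take $V_0=\mathcal P_{(1-\gamma)k}$ and $t=k$. The posterior of v is Gaussian, with covariance eigenvalues $(\lambda_i+1/k)^{-1}=1+o_P(1)$. By Anderson's lemma, the largest posterior probability of a ball of squared radius $(1-\gamma)m$ is $o_P(1)$. Since $m\sim(1-\gamma)^dD_n$ and $\gamma$ is arbitrary, (d) follows. ∎

## Additional Theorems

**Yurinskii's coupling** (Pollard, 2002, Chapter 10). Let $\xi$ be a sum of independent centered vectors in $\mathbb R^N$ whose third absolute moments sum to $m_3$. For $\eta>0$, put $u=m_3N\eta^{-3}$. On an enlarged probability space, there is a centered Gaussian vector Z with the same covariance such that
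$$\Pr(|\xi-Z|>3\eta)\le Cu(1+|\log u|/N),$$
where C is universal.

**Gaussian Poincaré inequality.** If G is a standard Gaussian vector and F is locally Lipschitz, then $\operatorname{Var}F(G)\le E|\nabla F(G)|^2$.

**Jackson's theorem** (see Bagby, Bos and Levenberg, 2002). On a cube, polynomials of degree $\ell$ approximate a $C^s$ function within $C\ell^{1-s}$ in $C^1$. They approximate a Hölder function of exponent $\eta\le1$ within $C\ell^{-\eta}$ uniformly.
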